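# The Price of Trust in Distributed SGD with a Faulty Majority: A Threshold at Two Thirds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much trusted computation a parameter server needs to find an $\varepsilon$-stationary point of a smooth non-convex loss when most workers are faulty and the faulty set changes in every round. Workers report the loss and the gradient at a broadcast point. If fewer than two thirds of them are faulty, training needs no validation: $O(\varepsilon^{-2})$ rounds produce two models, one of which is stationary. From two thirds on, every protocol with polynomially many rounds and output models needs $\tilde\Omega(\varepsilon^{-2})$ exact trusted evaluations, or $\tilde\Omega(\varepsilon^{-4})$ stochastic ones. Up to logarithms, this is the cost of training without any workers. With unlimited rounds and a fraction $1/k$ of correct workers, the number of exact trusted evaluations needed is $\Theta(\varepsilon^{-2+2^{3-k}})$ for every fixed $k\ge3$.

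## 1. Introduction

Robust aggregation protects distributed training as long as the correct workers form a majority. Zeno (Xie et al., 2019) dropped this requirement. It allows all but one worker to fail, and it lets the faulty set change between iterations. In exchange, the server scores the updates on trusted data in every iteration. Later defenses against a faulty majority have largely kept this design.

Trusted data and trusted computation are the scarce resources in such a system. How much of them is needed? If the faulty set is fixed, the server can train one model per worker and compare the models at the end. This fails when the faults move, because no worker's history is reliable.

We answer the question for workers that report a loss and a gradient. Suppose that $q$ of $m$ workers are faulty in each round, and let $T=L\Delta/\varepsilon^2$ be the iteration complexity of fault-free gradient descent. We call one trusted evaluation a *check*.

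**Table 1.** Checks that are necessary and sufficient to output one stationary point.

| Faulty fraction $q/m$ | Polynomially many rounds | Unlimited rounds |
|---|---|---|
| $[0,1/2)$ (majority vote) | $0$ | $0$ |
| $[1/2,2/3)$ | $1$ | $1$ |
| $[2/3,3/4)$ | $\tilde\Theta(T)$ | $\Theta(T^{1/2})$ |
| $[3/4,4/5)$ | $\tilde\Theta(T)$ | $\Theta(T^{3/4})$ |
| $[1-\frac1k,\,1-\frac1{k+1})$, $k\ge3$ | $\tilde\Theta(T)$ | $\Theta_k(T^{1-2^{2-k}})$ |

The reason for the threshold is as follows. Below two thirds, at most two different replies can each have as many supporters as there are correct workers. If only one of them confirms that the loss has fallen, the server follows it. If both confirm it, then the loss really has fallen, and the server can discard every alternative. From two thirds on, the adversary can offer two ways forward and also deny that any progress was made, so the alternatives multiply.

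Our contributions are:

- An algorithm that tolerates any $q<2m/3$ moving faults with no validation during training. With one extra forward pass, it has the per-worker sample complexity of single-machine SGD, up to a logarithm.
- A lower bound for $q\ge2m/3$ against all server strategies. It shows that validating every iteration is optimal up to a logarithm.
- Matching upper and lower bounds for unlimited rounds, at every fixed faulty fraction.
- The exact threshold $2p/(2p+1)$ when workers evaluate $p$ points per round.

## 2. Related Work

Most of the literature assumes a correct majority (Blanchard et al., 2017; Yin et al., 2018; Alistarh et al., 2018; Karimireddy et al., 2021). This includes the complexity bounds of Shi et al. (2025) and the study of changing identities by Dorfman et al. (2024).

The closest work uses trusted data against a faulty majority: Zeno, FLTrust (Cao et al., 2021), Bant (Molodtsov et al., 2025), and the sketched method of Shestakov et al. (2026). These methods consult the trusted data throughout training. Molodtsov et al. also point out a gap in Zeno's convergence proof, and we do not use that proof. We know of no earlier lower bound on the number of trusted evaluations in this failure model.

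Returning a short list and choosing from it with a little trusted data is the approach of Charikar et al. (2017). Liu et al. (2025) bring it to federated learning and let clients vote among several models. In both works the set of correct sources is fixed.

Our proofs borrow several tools. Hiding a path in a landscape goes back to Hirsch et al. (1989). Chaining hard blocks through gates follows Carmon et al. (2020), and masking the last active block with Bernoulli noise follows Arjevani et al. (2023). The upper bound for unlimited rounds uses a discrete form of Ekeland's (1974) variational principle.

## 3. Model

A server and $m$ workers minimize $F:\mathbb R^d\to\mathbb R$, starting from $0$. A point $x$ is *$\varepsilon$-stationary* if $\|\nabla F(x)\|\le\varepsilon$.

**Definition 1 (Failure model).** In each round the server broadcasts a point $x$. Every worker computes the *reply* $(F(x),\nabla F(x))$, possibly inexactly. An adversary who knows $F$, the history and all replies then overwrites at most $q<m$ of the replies. It may choose different workers in each round.

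This is Zeno's failure model, with the loss added to the message.

**Definition 2 (Checks and protocols).** A *check* gives the server the exact pair $(F(x),\nabla F(x))$ at a point of its choice. An *$(R,B,N)$-protocol* is a randomized server strategy that uses at most $R$ rounds and $B$ checks and outputs at most $N$ points. For every dimension, every $F$ satisfying Assumption 1 below and every adversary, some output must be $\varepsilon$-stationary with probability at least $2/3$.

**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $m,\ q$ | Number of workers and of faulty workers |
| $k$ | $\lfloor m/(m-q)\rfloor$; thus $k\le2$ exactly when $q<2m/3$ |
| $L,\ \Delta,\ T$ | Smoothness, bound on the initial loss, and $L\Delta/\varepsilon^2$ |
| $R,\ B,\ N$ | Number of rounds, checks and outputs |

Replacing $F$ by $(L/\varepsilon^2)F(\varepsilon x/L)$ gives $L=\varepsilon=1$ and $\Delta=T$. We describe and analyze all algorithms in these units.

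## 4. Methodology

Let $q<2m/3$. The server keeps an *anchor* $y$, a bound $u\ge F(y)$, and at most two *candidates*. Each candidate is *active* or *final*. Its *depth* is the number of steps that led to it from $0$, and its *age* $\tau$ is its depth minus the depth of $y$.

When a candidate is broadcast, the server converts each reply $(v,g)$ into $(a,g)$, where $a=u-v$. The number $a$ is a descent score like Zeno's, but it comes from an untrusted worker.

**Definition 3 (Representatives).** The distance between two replies is
$$\max\Big\{\frac{100\,|a-a'|}{\max(\tau,1)},\ 50\|g-g'\|\Big\}.$$
A reply is *popular* if at least $m-q$ replies, counting itself, lie within distance $2$ of it. The *representatives* are a maximal set of popular replies with pairwise distances greater than $4$.

**Definition 4 (Plausibility and successors).** A representative $(a,g)$ at $x$ is *plausible* if $\tau=0$ or $a\ge\tau/5$. Its *successor* is the final candidate $x$ if $\|g\|\le9/10$, and the active candidate $x-g/(2\|g\|)$ otherwise.

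**Algorithm 1 (Two-candidate descent).** Start with $y=0$, $u=T$ and the single active candidate $0$. While an active candidate exists:

1. Broadcast an active candidate $x$ of least depth, and compute the representatives.
2. If two representatives are plausible, replace *all* candidates by their two successors. Set $u\leftarrow u-\tau/7$ and $y\leftarrow x$.
3. Otherwise remove $x$, and add the successor of the plausible representative if there is one.
4. Delete the active candidates of depth greater than $7T$.

Output the remaining candidates.

## 5. Theoretical Guarantees

All proofs are in the appendix.

### 5.1 Assumptions

**Assumption 1 (Smoothness).** $F\ge0$, $F(0)\le\Delta$, and $\nabla F$ is $L$-Lipschitz. We take $T\ge3$.

**Assumption 2 (Accurate replies).** Every reply that is not overwritten has loss error at most $\varepsilon^2/(100L)$ and gradient error at most $\varepsilon/50$.

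**Assumption 3 (Bounded variance).** $F(x)=\mathbb Ef(x;z)$, where $f(\cdot;z)$ is continuously differentiable, $\mathbb E\nabla f(x;z)=\nabla F(x)$, and $\mathbb E\|\nabla f(x;z)-\nabla F(x)\|^2\le\sigma^2$.

Assumption 1 holds throughout. The other two are used only where stated.

### 5.2 Convergence Guarantees

**Theorem 1.** *Let $q<2m/3$. Under Assumption 2, Algorithm 1 stops within $14T+2$ rounds and uses no checks. It outputs at most two points, one of which is $\varepsilon$-stationary. A single trusted loss difference, accurate to $\varepsilon^2/(2L)$, then selects a $5\varepsilon$-stationary point.*

One exact check would select an $\varepsilon$-stationary point. Without checks, two outputs are necessary once $q\ge m/2$, because two groups of workers can report $(x-2)^2/2$ and $(x+2)^2/2$.

Estimating losses to the accuracy of Assumption 2 is expensive. The cost disappears if the workers also evaluate their batch at the anchor.

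**Corollary 1.** *Let $q<2m/3$ and let Assumption 3 hold. Suppose that each worker reports an estimate of $F(y)-F(x)$ as its score. Then the conclusions of Theorem 1 hold with probability $1-\beta$ if each worker uses*
$$O\Big(\Big(\frac{L\Delta}{\varepsilon^2}+\frac{\sigma^2L\Delta}{\varepsilon^4}\Big)\log\frac{mT}\beta\Big)$$
*samples in total. The server uses $O((1+\sigma^2/\varepsilon^2)\log(2/\beta))$ trusted samples, once, and evaluates only losses.*

### 5.3 Limits of Fault-tolerance

In the remaining results the correct replies are exact, so the lower bounds do not rely on noise at the workers.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $q\ge2m/3$ and $Q=R+N+T$, and suppose that $\log Q\le c\sqrt T$. Then every $(R,B,N)$-protocol has*
$$B\ge\frac{c\,T}{\log Q}.$$

Gradient descent on the checks alone needs $O(T)$ of them. So in polynomially many rounds the workers save at most a logarithmic factor, already for $m=3$ and $q=2$. They remain useful to a server that can evaluate only losses, since they supply the directions.

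**Corollary 2.** *Let $q\ge2m/3$ and let Assumption 3 hold. Suppose that each check returns $(f(x;z),\nabla f(x;z))$ for a fresh sample $z$. Put $Q=R+N+T+T\sigma^2/\varepsilon^2$. If $\log Q\le c\sqrt T$, then every protocol has*
$$B\ge\frac{c\,\sigma^2L\Delta}{\varepsilon^4\log^3Q}.$$

Exponentially many rounds reduce the number of checks, by an amount that depends on $k$.

**Theorem 3.** *Fix $k\ge3$, and let $T$ be large enough in terms of $k$. For any $R$, every $(R,B,N)$-protocol has*
$$B+\log N=\Omega_k\big(T^{1-2^{2-k}}\big).$$
*There is a deterministic protocol with $N=1$ and $B=O_k(T^{1-2^{2-k}})$, and one with $B=0$ and $\log N=O_k(T^{1-2^{2-k}})$. Both use $\exp(O_k(T))$ rounds.*

Finally, suppose that the server broadcasts up to $p$ points per round. Each worker replies at all of them, and the adversary overwrites the messages of at most $q$ workers.

**Theorem 4.** *If $q/m<2p/(2p+1)$, there is a protocol with no checks, $O(kT^2)$ rounds and $O(kT)$ outputs. If $q/m\ge2p/(2p+1)$ and $T$ is large enough, every protocol has $B+\log N=\Omega(\sqrt T)$, for any number of rounds.*

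### 5.4 Implementation Details: Time Complexity

A round of Algorithm 1 costs the server $O(m^2d)$ operations for the pairwise distances, as in Krum (Blanchard et al., 2017). Between rounds the server stores $O(1)$ vectors. The protocols of Theorem 3 show that the lower bound is tight and are not meant to be run.

## 6. Conclusion

When workers report losses and gradients, efficient training without validation breaks down at a faulty fraction of exactly two thirds. Below it, one comparison at the end suffices. From it on, validation is needed about as often as Zeno performs it.

Our lower bounds concern workers that evaluate broadcast points. They do not cover local training within a round, or the two-point message of Corollary 1 when $k\le4$. They do apply to workers that send only gradients, but we do not know whether gradients alone suffice between one half and two thirds. The convex case with $q\ge2m/3$ also remains open.

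# Appendix

## A. Proofs

### A.1 Preliminaries

A function with $1$-Lipschitz gradient satisfies
$$|F(x')-F(x)-\langle\nabla F(x),x'-x\rangle|\le\tfrac12\|x'-x\|^2.\tag{1}$$

**Lemma 1.** *There are at most $k$ representatives. Under Assumption 2 one of them, which we call the true one, satisfies*
$$|a-(u-F(x))|\le\max(\tau,1)/20,\qquad\|g-\nabla F(x)\|\le1/10.$$

*Proof.* The balls of radius $2$ around the representatives are disjoint, and each contains at least $m-q$ replies. So there are at most $k$ of them. The unaltered replies lie within distance $1$ of the exact pair, so they are popular. By maximality, some representative lies within $4$ of one of them, and hence within $5$ of the exact pair. ∎

**Lemma 2.** *Given an ordered list of at most $k$ messages that contains the correct one, the adversary can make the server's view of the round depend only on that list.*

*Proof.* Fix a partition of the workers into $k$ groups, each of size at least $m-q$. Pad the list by repeating its last entry, and let group $j$ send entry $j$. A group that is assigned the correct entry needs no alteration. ∎

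### A.2 Convergence Guarantees

**Proof of Theorem 1.** Call an active candidate $x$ of age $\tau$ *valid* if $F(x)\le u-\tau/4$. Call a final candidate *valid* if it is $1$-stationary. We maintain the following invariant:
$$F(y)\le u\le T-\mathrm{depth}(y)/7,\quad\text{and some candidate is valid.}$$
It holds at the start.

Let $(a,g)$ be the true representative at the broadcast point $x$. If $\|g\|\le9/10$, its successor is a valid final candidate. Otherwise $\langle\nabla F(x),g/\|g\|\rangle\ge4/5$, and by (1) its successor $x^+$ satisfies
$$F(x^+)\le F(x)-\tfrac25+\tfrac18\le F(x)-\tfrac14.\tag{2}$$

Suppose that two representatives are plausible. Since $k\le2$, the true one is among them. If $\tau\ge1$, then
$$F(x)\le u-\tau/5+\tau/20\le u-\tau/7.$$
If $\tau=0$, then $x=y$ and the same bound holds. So the new anchor and the new $u$ satisfy the invariant, and by (2) the successor of the true representative is valid.

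Suppose that at most one representative is plausible. If $x$ is not valid, the other candidate is valid, and it is kept. If $x$ is valid, then either $\tau=0$ or $a\ge\tau/4-\tau/20=\tau/5$. So the true representative is plausible, and by (2) its successor is valid.

A valid active candidate satisfies $0\le F(x)\le T-\mathrm{depth}(x)/7$, so step 4 never deletes it. This proves the invariant.

There are at most two candidates at any time, so the least active depth increases at least once in every two rounds. The algorithm therefore stops within $2(7T+1)$ rounds. At that point a valid candidate remains, and it is final.

It remains to choose between two outputs $x$ and $x'$. Consider the representatives of the round in which $x$ became final. If all of them have $\|g\|\le4$, output $x$, which is $5$-stationary. Otherwise one has $\|g\|>4$, and the other has gradient norm at most $9/10$. Measure $F(x)-F(x-g/\|g\|)$ to within $1/2$. By (1), this difference is at least $3.4$ if $g$ belongs to the true representative, and at most $1.5$ if $x$ is $1$-stationary. So a measurement below $2.5$ shows that $x$ is $1$-stationary. Any other measurement shows that $x$ is not, and then $x'$ is. ∎

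**Proof of Corollary 1.** Run the same proof with $u=F(y)$. The server does not need to know $u$, because the workers report the scores directly. The proof above shows that each change of anchor lowers $F(y)$ by at least $\tau/7$, so the invariant is unchanged.

Lemma 1 requires a score error of at most $\max(\tau,1)/100$ and a gradient error of at most $1/50$. Every candidate descends from the anchor, so $\|x-y\|\le\tau/2$. Integrating the gradient along the segment and applying Jensen's inequality gives
$$\operatorname{Var}[f(y;z)-f(x;z)]\le\sigma^2\|x-y\|^2\le\sigma^2\tau^2/4.$$

The median-of-means estimator finds the mean of a Euclidean random vector of total variance $V$ to accuracy $\delta$, with probability $1-\beta'$, from $O((1+V/\delta^2)\log(2/\beta'))$ samples (Minsker, 2015). So $O((1+\sigma^2)\log(mT/\beta))$ fresh samples per round make all $m$ replies accurate in all rounds, with probability $1-\beta/2$. This event does not depend on which replies are then overwritten. The same bound with $\beta'=\beta/2$ handles the final loss difference. Undoing the scaling replaces $\sigma$ by $\sigma/\varepsilon$. ∎

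### A.3 A Family of Hard Functions

Let $S(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Put
$$\psi(\rho)=1-S(\rho-1),\qquad\eta=\tfrac1{10},\qquad\varepsilon_0=\tfrac\eta{20},\qquad H(x)=\eta\sqrt{1+\|x\|^2}.$$
Direct calculation gives $(S')^2\le12S$, and $|\psi'|\ge\psi$ wherever $\psi\le1/2$.

**Lemma 3.** *Fix $s\ge1$; implied constants depend only on $s$. For an integer $w\ge2$, let $n=w^{2^s-1}$. There are a number $A=\Theta(w^{2^s})$ and functions $b_\theta:\mathbb R^{sn+1}\to[0,5A]$, indexed by $\theta\in\{0,1\}^n$, with the following properties.*

- **(P1)** *$\nabla b_\theta$ is $O(1)$-Lipschitz, and $\|\nabla b_\theta\|=O(\sqrt A)$.*
- **(P2)** *For any $p$ points, the tuple of values and gradients of $b_\theta$ at these points takes at most $p(s+1)+1$ values as $\theta$ varies.*
- **(P3)** *For each $x$, at most one $\theta$ has $b_\theta(x)>A$.*
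- **(P4)** *If $\lambda\ge1$ and $\|\nabla H(x)-\lambda\nabla b_\theta(x)\|\le\varepsilon_0$, then $b_\theta(x)\ge2A$.*

The function $H-b_\theta$ has a valley that deepens along a route encoding $\theta$. A deep valley must be wide in order to be smooth, and a wide valley can branch only rarely. We therefore nest $s$ valleys. The narrow ones branch often and periodically hand their depth to the wider ones.

**Construction.** Write $x=(t,\xi)$ and call $t$ *time*. A *tube* is a function
$$h(t)\,\psi\big(\|\xi-c(t)\|/r(t)\big),$$
with amplitude $h\ge0$, center $c$ and radius $r$. At each time it is constant on its *flat part* $\|\xi-c\|\le r$. It vanishes, together with its gradient, outside its *support* $\|\xi-c\|<2r$.

The function $b_\theta$ is a sum of tubes whose amplitudes add up to a function $\alpha(t)$ given below. One tube, the *tip*, receives all the growth of $\alpha$.

Define the scales
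$$w_i=w^{2^{i-1}},\qquad r_1=w,\quad\ell_1=200r_1,\qquad r_i=w_{i-1}\ell_{i-1},\quad\ell_i=1001r_i\quad(i\ge2).$$
Then $r_i,\ell_i=\Theta(w_i)$ and $r_i\ge200r_{i-1}$.

A *step of level $i$* lasts time $\ell_i$ and reads the next $w_i/w$ bits of $\theta$. It begins and ends with a tip of radius $r_i$. Each step has its own block of $w_i/w$ coordinates of $\xi$, along which no other step moves. Every change of center, radius or amplitude below is interpolated by $S$ over a time $200r_i$.

A step of level $1$ moves the tip by $\pm2r_1$ along its coordinate, according to the bit it reads.

For $i\ge2$, choose vectors $v_u$, $u\in\{0,1\}^{w_i/w}$, in the unit ball of the step's block, with pairwise distances at least $1/2$. They exist by the volume bound for a maximal separated set. The step has six phases.

1. Split the tip into two coinciding tubes. One has amplitude $10r_i$ and remains the tip. The other is the *guard*. Shrink the tip to radius $r_{i-1}$.
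2. Run $w_{i-1}$ steps of level $i-1$, which takes time $r_i$. Let $u$ be the bits they read. The guard stays in place.
3. Move the tip by $r_iv_u/2$.
4. Transfer the guard's amplitude to a new guard of radius $r_i/20$, concentric with the tip.
5. Move the tip and the new guard by $8r_iv_u$.
6. Expand both to radius $r_i$, and merge them into one tip.

Until time $t_0=10r_s$ there is only a tip, with center $0$ and radius $r_s$. Then we run $w_s$ steps of level $s$. They read $w_s^2/w=n$ bits and end at a time $t_1=\Theta(w_s^2)$. Afterwards the tip stays in place. Set
$$A=t_1+\tfrac32,\qquad\alpha(t)=\int_{-\infty}^tS(v+2)\,S(4A+1-v)\,dv.$$
Thus $\alpha(t)=t+3/2$ on $[-1,4A]$, and $0\le b_\theta\le\alpha\le5A$.

*Proof of Lemma 3.* We first record four facts.

(a) Every tube has $\|c'\|+2|r'|\le1/10$, because $S'\le3/2$. Hence for $t\ge t_0$ all supports lie in $\|\xi\|\le t$.

(b) Any two tubes are concentric, or the support of one lies in the flat part of the other. Indeed, during phase 2 the centers move by at most $r_i/10$, and the inner radii are at most $r_i/200$. In phases 3 and 4 the inner supports stay within $r_i/10+r_i/2+r_i/10<r_i$ of the old guard's center. In phase 4 the support of the tip lies in the flat parts of both guards.

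(c) Every amplitude is $O(r^2)$, where $r$ is the radius of its tube. For $t\ge t_0$, the tip's amplitude is at least ten times its radius. To see this, suppose that a step of level $i$ starts with tip amplitude between $10r_i$ and $O(w_i^2)$. This holds for $i=s$. Its guards have radius $\Theta(w_i)$. The tip it splits off has radius between $r_{i-1}$ and $r_i$, and amplitude between $10r_i$ and $10r_i+\ell_i=O(w_{i-1}^2)$. So the supposition passes to its substeps.

(d) Suppose that two strings differ in a bit read by a step of level $i$. Once that step has made its last move, the centers of their tips stay at least $4r_i$ apart in that step's block.

*(P1).* At most $s+1$ tubes are present at any time. The second derivatives of a tube are bounded by a constant times
$$\frac h{r^2}+\frac hr\big(\|c''\|+|r''|\big)+\frac{|h'|}r+|h''|.$$
A tube that moves or changes radius in a phase of level $i$ has $r\le r_i$ and accelerations $O(1/r_i)$. The tip has $h',h''=O(1)$. In phase 4 the guards have $h'=O(w_i)$ and $h''=O(1)$. With (c), the displayed sum is $O(1)$.

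The gradient is continuous between phases. This is because $S'$ vanishes at $0$ and $1$, and splitting or merging coinciding tubes changes neither the sum nor the shape of the tip. Finally, a nonnegative function with $O(1)$-Lipschitz gradient satisfies $\|\nabla b\|^2=O(b)$.

*(P2).* At a given time, each tube and its derivatives are determined by a prefix of $\theta$, whose length does not depend on $\theta$. Call a prefix *visible* at $x$ if a tube that it determines has $x$ in its support. We show that at most $s+1$ prefixes are visible.

Let $i$ be the lowest level of a running step. Each of the $s-i$ enclosing steps has one guard, determined by the bits read before that step. By (d), the guards for different such prefixes have disjoint supports. This gives at most $s-i$ visible prefixes. The step of level $i$ adds at most two more:

- If $i=1$, the earlier bits are unique by (d), and the current bit has two values.
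- In phase 1, both tubes depend only on the earlier bits, which are unique by (d).
- In phase 3, the guard gives one prefix. The tip gives one more, by (d) at level $i-1$.
- In phases 4 and 5, the old guard gives at most one prefix. The tip and the new guard lie in a ball of radius $r_i/10$, and the centers for different prefixes are at least $r_i/4$ apart. So they give at most one more.
- In phase 6, (d) leaves one prefix.

Outside $[t_0,t_1]$ at most one prefix is visible. At $p$ points, therefore, at most $p(s+1)$ prefixes are visible in total. The values and gradients are determined by which of these prefixes $\theta$ extends. That set is empty or is determined by its longest member.

*(P3).* If $b_\theta(x)>A$, then $t>t_1$. At such times the supports for different $\theta$ are disjoint, by (d).

*(P4).* Write $b=b_\theta$, $G=\nabla H-\lambda\nabla b$ and $\nu=\sqrt{1+\|x\|^2}$. Suppose that $\|G\|\le\eta/20$.

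First let $t\le t_0$. The only tube is centered at $0$, so $\|G_\xi\|\ge\eta\|\xi\|/\nu$. Also $G_t=\eta t/\nu-\lambda\alpha'\psi$. There are three cases.

- If $t\le-1$, then $\|G\|\ge\eta\|x\|/\nu\ge\eta/\sqrt2$.
- If $t\ge-1$ and $\|\xi\|\ge r_s$, then $\|G_\xi\|\ge\eta/11$.
- If $t\ge-1$ and $\|\xi\|\le r_s$, then $G_t\le\eta-1$.

Each case is a contradiction, so $t>t_0$.

Outside all supports we would have $\|G\|=\|\nabla H\|\ge\eta/\sqrt2$. So $x$ lies in a support, and (a) gives $\partial_tH\in[\eta/2,\eta]$. Since $\|\nabla H\|\le\eta$, we also have
$$\lambda\|\nabla_\xi b\|\le2\eta.\tag{3}$$

By (b), the tubes with nonzero $\xi$-gradient at $x$ are concentric, so the norms of their $\xi$-gradients add up to $\|\nabla_\xi b\|$. Let $\psi_*$ be the value of the tip's profile $\psi$ at $x$, and write
$$\partial_tb=\alpha'\psi_*+e_1-e_2.$$
Here $e_1$ collects the changes of centers and radii, and (a) gives $|e_1|\le\|\nabla_\xi b\|/10$. The term $e_2$ comes from the transfer in phase 4. By (b), it is nonnegative and vanishes on the tip's support. Using (3), we obtain
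$$\eta/4\le\lambda(\alpha'\psi_*-e_2)\le5\eta/4.$$
Hence $\psi_*>0$, $e_2=0$ and $\lambda\psi_*\ge\eta/4$.

If $\psi_*\le1/2$, then $|\psi'|\ge\psi$ and (c) give $\lambda\|\nabla_\xi b\|\ge10\lambda\psi_*\ge5\eta/2$, contradicting (3). So $\psi_*>1/2$, and $\alpha'\le5\eta/2<1$. This forces $t>4A$, and then $b=\alpha\psi_*\ge2A$. ∎

### A.4 Lower Bounds for Bounded Rounds

**Proof of Theorem 2.** We may assume $B\le T$. Then at most $Q$ points are broadcast, checked or output. Apply Lemma 3 with $s=1$ and $w=\lceil4\log_2Q\rceil$, so that $n=w$ and $A=\Theta(w^2)$.

*The instance.* Take $M$ blocks $x=(x_1,\dots,x_M)$ and independent uniform strings $\theta_1,\dots,\theta_M$. Put $b_i=b_{\theta_i}(x_i)$, $\gamma_0=1$, $\gamma_i=S(b_i/A-1)$, and
$$F(x)=\sum_{i=1}^M\big[H(x_i)+5A-\gamma_{i-1}b_i\big].$$
By (P1), $\|\nabla\gamma_i\|=O(A^{-1/2})$ and $\nabla\gamma_i$ is $O(1/A)$-Lipschitz. So each product $\gamma_{i-1}b_i$ has an $O(1)$-Lipschitz gradient. Each block occurs in at most two products, so $\nabla F$ is $O(1)$-Lipschitz. Also $F\ge0$ and $F(0)=O(Mw^2)$.

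With target accuracy $\varepsilon_0$, the instance therefore satisfies Assumption 1 after rescaling if $M=\lfloor c'T/w^2\rfloor$, for a small absolute constant $c'$. The hypothesis on $Q$ gives $M\ge1$.

Say that gate $i$ is *open* at $x$ if $b_i>A$. We have
$$\nabla_{x_i}F=\nabla H(x_i)-\big(\gamma_{i-1}+S'(b_i/A-1)\,b_{i+1}/A\big)\nabla b_i,\qquad b_{M+1}=0.$$
At an $\varepsilon_0$-stationary point, (P4) shows that $\gamma_{i-1}=1$ implies $\gamma_i=1$. So all gates are open at such a point.

*The adversary.* Let $J(x)$ be one more than the largest index of an open gate at $x$, with $J(x)=1$ if no gate is open. The products with $i>J$ vanish at $x$, together with their gradients. If $J\le M$, then (P2) leaves at most three possible replies, given $\theta_1,\dots,\theta_{J-1}$. The adversary presents them in a fixed order, using Lemma 2 and $k\ge3$. If $J=M+1$, it does nothing.

So a round depends only on $J$ and $\theta_1,\dots,\theta_{J-1}$. A check depends on these and on one ternary symbol.

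Fix the server's coins. A *move* is a round, a check or the final output. Call a run *irregular* if, for some $i\ge2$, a move contains a point that opens gate $i$ although no earlier move opened gate $i-1$.

*Irregular runs are rare.* Consider the first such move and its index $i$. Before this move the opened gates form an initial segment, so all gates from $i-1$ on were closed. As long as they stay closed, the run is determined by $\theta_1,\dots,\theta_{i-1}$. The offending point thus belongs to a set of at most $Q$ points that does not depend on $\theta_i$. By (P3), each of these points opens gate $i$ with probability at most $2^{-w}$. Summing over $i$ gives
$$\Pr[\text{irregular}]\le MQ2^{-w}\le Q^{-2}\le1/6.$$

*Few regular runs succeed.* For a successful regular run, record the index of the first point that opens each gate, and the ternary symbol of each check.

This record determines all the strings. To recover them, replay the server. At the recorded point for gate $i$, read off $\theta_i$ using (P3). The gates open in order, so $J$ and all the strings needed for the next reply are known at every moment.

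Hence at most $Q^M3^B$ of the $2^{wM}$ instances give a successful regular run. Averaging over the coins,
$$\tfrac23\le\tfrac16+3^BQ^M2^{-wM}\le\tfrac16+3^B2^{-3wM/4}.$$
It follows that $B=\Omega(wM)=\Omega(T/\log Q)$. ∎

**Proof of Corollary 2.** We may assume $B\le T\sigma^2/\varepsilon^2$. Use the same instance and adversary, with the new value of $Q$. Let $z$ be Bernoulli with mean $\pi$, and define
$$\omega_i=\gamma_{i-1}\prod_{j\ge i}(1-\gamma_j),\qquad E=\sum_{i=1}^M\omega_ib_i,\qquad f(x;z)=F(x)-(z/\pi-1)E(x).$$

Consider independent trials with success probabilities $\gamma_0,\dots,\gamma_M$. Then $\omega_i$ is the probability that trial $i-1$ is the last success, so $\sum_{i\le M+1}\omega_i=1$. Trial $j$ matters only if all later trials fail. Hence, treating the $b_i$ as constants,
$$|\partial E/\partial\gamma_j|\le5A\prod_{l>j}(1-\gamma_l).$$
From $(S')^2\le12S$ and (P1) we get $\|\nabla\gamma_j\|^2=O(\gamma_j/A)$. Therefore $\|\nabla_{x_j}E\|^2=O(A)(\omega_j+\omega_{j+1})$, and $\|\nabla E\|^2=O(w^2)$. So Assumption 3 holds with $\pi=\min\{1,Cw^2\varepsilon^2/\sigma^2\}$, for an absolute constant $C$.

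At a point $x$ with $J\le M$, the product $\gamma_{J-1}b_J$ enters the value and the gradient of $f$ with the factor $z/\pi$. So a check with $z=0$ depends only on $J$ and $\theta_1,\dots,\theta_{J-1}$. A check with $z=1$ needs one ternary symbol, as before.

Fix the samples along with the coins. By Markov's inequality, at most $6\pi B$ of the first $B$ samples equal $1$, with probability at least $5/6$. The counting argument now gives
$$\tfrac23\le\tfrac16+\tfrac16+3^{6\pi B}2^{-3wM/4}.$$
Thus $B=\Omega(T/(w\pi))=\Omega(T\sigma^2/(\varepsilon^2w^3))$. ∎

### A.5 Unlimited Rounds

**Proof of Theorem 3, lower bound.** Apply Lemma 3 with $s=k-2$, and put $F_\theta=H+5A-b_\theta$. With target accuracy $\varepsilon_0$, Assumption 1 allows $w^{2^s}=\Theta_k(T)$. Then $n=\Theta_k(T^{1-2^{2-k}})$.

By (P2), at most $k$ replies are possible at any point. The adversary presents all of them, so the rounds reveal nothing about $\theta$. For fixed coins, the checks have at most $k^B$ sequences of outcomes. By (P3) and (P4), each output is stationary for at most one $\theta$. Taking $\theta$ uniform gives $Nk^B2^{-n}\ge2/3$. ∎

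**Proof of Theorem 3, upper bound.** Call a reply *listed* if at least $m-q$ workers send it. At most $k$ replies are listed, and the correct one is among them.

Build a tree with root $0$. At a node $x$, broadcast $x$, and create the child $x-g/\|g\|$ for each listed reply $(v,g)$ with $\|g\|>1$. Do this down to generation $\lfloor2^kT\rfloor+1$. It takes $\exp(O_k(T))$ rounds, and no further rounds are used.

Call a function $G$ *feasible* if its gradient is $1$-Lipschitz, its reply at every node is listed there, and it agrees with all checks so far. The true $F$ is always feasible. To *resolve* a node, check it, unless all feasible functions already give the same reply there. If the resulting gradient has norm at most $1$, stop and output the node.

*Claim.* Let $y$ be a node with at least $n$ generations built below it. Suppose that the feasible functions give at most $j$ different replies at $y$ and at each node within $n$ generations below $y$. Then, using $K_j(n)$ checks, the server either stops or finds a node $y'$ in this range such that
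$$G(y')\le G(y)-2^{-j}n$$
for every $G$ that is still feasible. Here $K_1=0$, and $K_j(n)=O_j(n^{1-2^{2-j}})$ for $j\ge2$.

For $j=1$, follow the unique replies. By (1), each step gains at least $1/2$.

Let $j\ge2$ and $c=2^{-j}$. Resolve $y$. Let $U(x)$ be the largest value of $G(x)$ among the functions that are feasible at this moment. Let $\operatorname{gen}(x)$ count generations below $y$, and let $y_0$ minimize $U(x)+c\operatorname{gen}(x)$ over the range. Put $n'=n-\operatorname{gen}(y_0)$. Then $U(y_0)\le U(y)-c\operatorname{gen}(y_0)$. Moreover, for each $i\le n'$,
$$U(x)\ge U(y_0)-ci\quad\text{for all $x$ within $i$ generations below $y_0$.}\tag{4}$$

We maintain a counter $\tau\le n'$ and a node $z$ within $\tau$ generations below $y_0$, such that
$$G(z)\le U(y_0)-2c\tau\quad\text{for all feasible }G.\tag{5}$$
Initially $z=y_0$ and $\tau=0$. When $\tau=n'$, the node $y'=z$ satisfies the claim.

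While $\tau<n'$, run the following phase. Set
$$r=\min\big\{n'-\tau,\ \max\{1,\lfloor\sqrt{c\tau/3}\rfloor\}\big\}.$$
Resolve $z$, and let $g$ be its gradient. Unless we have stopped, $\|g\|>1$.

- If $\|g\|\ge r$, move to the corresponding child. This gains at least $\|g\|-1/2\ge r/2\ge2cr$.
- Otherwise $r\ge2$, so $c\tau\ge3r^2$. Let $x$ lie within $r$ generations below $z$, so that $\|x-z\|\le r$. By (1), (5) and (4), every feasible $G$ satisfies
$$G(x)\le U(y_0)-2c\tau+\tfrac32r^2<U(y_0)-c(\tau+r)\le U(x).$$
The reply that attained $U(x)$ is thus no longer feasible, and at most $j-1$ replies remain at $x$. Apply the claim for $j-1$ at $z$ with length $r$. This gains $2^{1-j}r=2cr$.

In both cases, increase $\tau$ by $r$. This preserves (5).

There are $O_j(\sqrt n)$ phases, and each has $r\le\sqrt n$. For $j\ge3$, this gives
$$K_j(n)=O_j(\sqrt n)\cdot O_j\big(n^{(1-2^{3-j})/2}\big)=O_j\big(n^{1-2^{2-j}}\big).$$
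For $j=2$, inequalities (4) and (5) give $G(z)<U(z)$ as soon as $\tau>0$. Only one reply then remains at $z$, so resolving $z$ is free. Hence $K_2\le2$. This proves the claim.

Apply the claim at the root with $j=k$ and $n=\lfloor2^kT\rfloor+1$. The second alternative would give $F(y')<0$, so the server stops at a stationary point.

For the protocol without checks, simulate all of the at most $k^{K_k(n)}$ sequences of feasible outcomes. Output every node at which a simulation stops. ∎

### A.6 Several Points per Round

**Proof of Theorem 4.** The condition $q/m<2p/(2p+1)$ is equivalent to $k\le2p$.

If $k\ge2p+1$, use $F_\theta=H+5A-b_\theta$ with $s=1$ and $n=\Theta(\sqrt T)$. By (P2), the adversary can present every possible message. Each check has at most three outcomes. As in Section A.5, $N3^B2^{-n}\ge2/3$.

Now let $k\le2p$. As before, at most $k$ messages are listed in a round, and the correct one is among them. The server keeps a level $\ell$, a pool $P$, a next pool $P'$ and an output set $Z$. Initially $\ell=T$, $P=\{0\}$, and the other two sets are empty. The invariant is that at least one of the following holds:

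- $Z$ contains a stationary point;
- some $x\in P$ has $F(x)\le\ell$;
- some $x\in P'$ has $F(x)\le\ell-1/2$.

In each round, broadcast $\min(p,|P|)$ points of $P$. A listed message *nominates* the first of these points at which it reports a loss of at most $\ell$, if there is one. To *record* a nomination of $x$ with reported gradient $g$, add $x$ to $Z$ if $\|g\|\le1$, and add $x-g/\|g\|$ to $P'$ otherwise. By (1), recording a nomination of the correct message establishes the first or the third alternative. There are two cases.

1. All of $P$ was broadcast, or every listed message nominates. Record all nominations and empty $P$. If $P$ contained a point with $F\le\ell$, then the correct message has nominated, so the invariant is kept.
2. Otherwise there are $p$ points and at most $k-1<2p$ nominations, so some point has at most one nomination. Remove that point from $P$ and record its nomination, if any. If the point had $F\le\ell$, then the correct message nominated either it or another such point that stays in $P$. Again the invariant is kept.

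When $P$ is empty, move $P'$ to $P$ and decrease $\ell$ by $1/2$. Stop when $\ell<0$. Since $F\ge0$, the set $Z$ then contains a stationary point.

The quantity $|P|+|P'|+|Z|$ grows only in case 1. That case occurs at most once per level and adds at most $k$. There are at most $2T+1$ levels, so the quantity is always $O(kT)$. Every round removes a point from $P$, so there are $O(kT^2)$ rounds. ∎
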